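# The Implicit Curriculum in RLVR Teaches New Skills and Is Polynomially Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning with verifiable rewards (RLVR) tends to work through a mixed dataset from easy to hard without a schedule. We ask which mixtures let this **implicit curriculum** teach skills that the base model lacks, and whether another training method could do much better. We answer both questions for compositions of unknown permutations, with attention and transition tables trained together from final-answer rewards. The mixture is arbitrary if the base model knows an inverse-polynomial fraction of each skill. Entirely new skills are allowed under a prefix condition.

Each skill $a$ has a *bottleneck* $\Phi_a$, defined by a minimum cut of the mixture. Single-rollout REINFORCE masters the skill at time $1/\Phi_a$, up to fixed polynomial factors, using $\mathrm{poly}(1/\Phi_a)$ rollouts. Without distractor tokens, every statistical query learner needs cost $\Omega(1/\Phi_a^2)$ to beat chance by a constant, on the same mixture. Plain RL on unsorted data is therefore polynomially optimal among these learners, skill by skill. When longer problems introduce new skills, the cost is exponential in the largest gap between training lengths. The main tool is a proof that the policy-gradient flow is only polynomially sensitive to perturbations, however many plateaus it crosses.

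## 1 Introduction

RLVR trains a model on long reasoning traces while telling it only whether its final answer is right. What such training can teach is disputed. Some experiments suggest that it mostly amplifies behavior already present in the base model (Yue et al., 2025). Others find that it learns to combine existing skills (Yuan et al., 2025).

Huang et al. (2026) explained one mechanism. On group composition problems of mixed lengths, gradients from short problems sharpen attention until longer problems become learnable. Their analysis freezes a perfect table of atomic skills and uses population gradients on a geometric ladder of lengths. Training takes polynomial time for both small and large gaps. They leave open the case in which hard problems require additional atomic skills. It is also unclear whether a plateau reflects a limitation of the data or only of the optimizer. This leads to our question:

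> *On which mixtures does outcome-only RL learn skills that the base model lacks, and can another method do substantially better?*

We study state tracking with a library of unknown permutations. The policy must learn which token to read at each step and what that token does to the state. Errors in a trace can cancel, so a rewarded trace need not be correct. Our contributions are as follows.

1. **A learning-time law for general mixtures.** We determine when REINFORCE learns each skill, up to fixed polynomial factors (Theorem 4.2). The algorithm uses one rollout per update and a constant step size. It recovers every intermediate transition of the skill, including those about which the base model has no information.

2. **Optimality of the implicit curriculum.** For each mixture, we prove a lower bound in terms of the same cuts against all statistical query learners (Theorem 5.1). It covers every architecture and optimizer that uses expectations of bounded precision. What such a learner can weakly learn, REINFORCE masters at polynomially related cost (Corollary 5.1).

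3. **Stability across plateaus.** The usual comparison between stochastic gradient ascent and gradient flow loses a factor exponential in the training time. We reduce this factor to a polynomial (Theorem 4.1). Some hypothesis is needed: without ours, a superpolynomially small perturbation can lock the policy into incorrect traces (Proposition 4.1).

**Which kind of smoothness matters.** If all lengths use one skill, gaps between lengths cost at most a polynomial factor. If each additional step uses a new skill, polynomial-time learning requires *additive* gaps of logarithmic size. A geometric ladder is then exponentially hard, even with an explicit schedule (Section 5.2).

## 2 Related Work

**Training dynamics of RLVR.** Ran-Milo et al. (2026) show that short examples let gradient flow find a step-by-step graph traversal. Barzilai et al. (2026) prove finite-batch convergence for a policy that selects among available skills, assuming that the correct choices have a uniform advantage. Huang et al. (2025) learn transition tables from supervised traces. In general, softmax policy gradient can take exponential time even with exact gradients (Li et al., 2021).

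**Leaps and curricula.** The closest work is Chen et al. (2026). In their selector model, the expected reward depends only on which independent choices are correct. For a fixed family of equality tasks, they show that the best schedule for the population flow is governed by a *reward-leap order*, related to the leap complexity of Abbe et al. (2023). Our bottleneck is a weighted analogue, and our reduced equations have their product form. In our model this form holds only on a thin set of parameters, which stochastic training leaves at once. We prove rollout bounds for growing families without a schedule, and our lower bound applies beyond one flow.

Rajaraman et al. (2026) treat general semiautomata. Their learner constructs its own subproblems and uses a reference model with coverage on short blocks. Ours receives a fixed mixture.

**Statistical queries.** The model is due to Kearns (1998), and our lower bound uses the second-moment method of Blum et al. (1994). Wang et al. (2025) and Giapitzakis et al. (2025) prove hardness for particular composition and semiautomaton problems. The former also show that easy-to-hard data helps in supervised learning.

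**Monotone systems.** Comparison principles for cooperative systems are classical (Smith, 1995). Absorbing a perturbation into a shift of the solution is an idea from the stability theory of travelling fronts (Fife and McLeod, 1977). We adapt it to a flow that is not itself monotone.

## 3 Problem Setup

**Notation.** We identify a permutation of $[d]$ with its matrix. Let $U=\mathbf 1\mathbf 1^\top/d$ and $\Pi=I-U$. Parameter norms are Euclidean. The expression $\mathrm{poly}(\cdot)$ denotes a polynomial of absolute degree in its arguments and in the size parameters $n,L,d,M,\Lambda$ defined below.

### 3.1 Compositional Reasoning

There are $d\ge2$ states, $n$ skills, an alphabet $\mathcal X$ of $M$ operands, and $K\ge1$ slots per step.

**Definition 3.1 (Skills).** A skill $a\in[n]$ consists of a slot $j_a^\star\in[K]$ and a permutation $R_{a,x}$ of $[d]$ for each $x\in\mathcal X$. We call $R_{a,x}$ an *operation* of the skill.

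**Definition 3.2 (Problems).** A *template* is a nonempty word $w$ over $[n]$ of length at most $L$. Repetitions are allowed. A *mixture* is a distribution $\mu$ on templates. A problem consists of $w\sim\mu$, a uniform state $y_0$, and independent uniform operands $x_{l,j}$ for $l\le|w|$ and $j\le K$. Its answer is $y_{|w|}$, where
$$y_l=R_{w_l,x_l}\,y_{l-1},\qquad x_l=x_{l,j^\star_{w_l}}.$$

The other $K-1$ operands of a step are distractors.

**Assumption 3.1 (Balance).** If $K>1$, then $\mathbb E_xR_{a,x}=U$ for every $a$.

Every transitive group action is balanced. For $K=1$, the permutations are arbitrary.

### 3.2 Policy and Base Model

The policy starts at $\hat y_0=y_0$. At step $l$, with $a=w_l$, it attends to a slot and writes a state:
$$j_l\sim\mathrm{softmax}(Q_a),\qquad \hat y_l\sim P_{a,x_{l,j_l}}(\cdot,\hat y_{l-1}).$$
Here $Q_a\in\mathbb R^K$, and $P_{a,x}$ is column-stochastic. Let $\alpha_a$ be the attention probability of the correct slot.

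The base model knows a fraction $\varepsilon_a\in[0,1]$ of the operations of skill $a$. For these, $P_{a,x}=R_{a,x}$ is fixed. For every other operation,
$$P_{a,x}(\cdot,y)=\mathrm{softmax}(W_{a,x,y}),\qquad W_{a,x,y}\in\mathbb R^d.$$
We train $\Theta=(Q,W)$. The base model is $\Theta=0$. It has no information about the slots or the unknown operations, so lowering its temperature does not help.

### 3.3 Outcome-based RL Objective

The reward is $r=\mathbf 1\{\hat y_{|w|}=y_{|w|}\}$, and $J(\Theta)=\mathbb E\,r$. REINFORCE (Williams, 1992) draws one problem and one trace of slots and states, then updates
$$\Theta^{(k+1)}=\Theta^{(k)}+\eta\,(r-\bar r)\,\nabla\log\pi_{\Theta^{(k)}}(\text{trace}).\tag{1}$$
The baseline $\bar r\in[0,1]$ is any number chosen before the rollout. We call $k\eta$ the *training time*.

**Assumption 3.2 (Anchoring).** There is $\Lambda\ge K$ such that each skill $a$ satisfies at least one of the following conditions.

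- (i) $\varepsilon_a\ge1/\Lambda$.
- (ii) For every possibly empty word $w'$ not containing $a$, the templates that begin with $w'a$ have total mass at most $\Lambda\,\mu(w'a)$.

Condition (i) places no restriction on $\mu$. Condition (ii) permits an entirely new skill, provided that problems sometimes end at its first use.

**Assumption 3.3 (Size).** Either $nL\le d^2$ or $d=2$.

This includes $n,L\le d$, the analogue of the regime of Huang et al. (2026). Theorem 4.3 removes this assumption for a natural-gradient update.

## 4 Learning Dynamics of Mixed-difficulty RL

### 4.1 REINFORCE Follows an Explicit Equation

Each skill has an *attention unit* and a *table unit*. We index the $2n$ units by $i$ and assign them the following constants.

| Unit | Outputs $D_i$ | Base competence $z_i^0$ | Rate $c_i$ |
|---|---|---|---|
| $\mathrm{att}(a)$ | $K$ | $1/K$ | $1-1/d$ |
| $\mathrm{tab}(a)$ | $d$ | $\varepsilon_a$ | $1/(dM)$ |

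A unit is *active* if $z_i^0<1$. A parameter is *symmetric* if every trainable softmax of each active unit $i$ has logits $\theta_i(\mathbf e-\mathbf 1/D_i)$, where $\mathbf e$ indicates the correct output of that softmax. For such a parameter, put
$$p_i=\frac{e^{\theta_i}}{e^{\theta_i}+D_i-1},\qquad q_i=\frac{1}{e^{\theta_i}+D_i-1},\qquad u_i=p_i-q_i,$$
$$h_i=D_ip_iq_i,\qquad z_i=z_i^0+(1-z_i^0)u_i.$$
Inactive units have $z_i=1$. The mixture enters through the polynomial
$$F(z)=\mathbb E_{w\sim\mu}\prod_{l\le|w|}z_{\mathrm{att}(w_l)}\,z_{\mathrm{tab}(w_l)},$$
whose partial derivatives we denote by $F_i$ and $F_{ij}$. Let $\Theta(t)$ be the symmetric parameter given by
$$\dot\theta_i=c_ih_iF_i(z),\qquad\theta_i(0)=0.\tag{2}$$

**Theorem 4.1 (Tracking).** Suppose Assumptions 3.1–3.3 hold. For all $T\ge1$ and $\delta\in(0,1)$, there is $\eta_0=1/\mathrm{poly}(T,1/\delta)$ with the following property. If $\eta\le\eta_0$ and $\|\Theta^{(0)}\|\le\eta_0$, then with probability at least $1-\delta$,
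$$\|\Theta^{(k)}-\Theta(k\eta)\|\le\delta\qquad\text{for all }k\le T/\eta.$$
The same holds if each stochastic gradient is replaced by any vector within $\eta_0$ of $\nabla J(\Theta^{(k)})$. Moreover, $J(\Theta(t))=1/d+(1-1/d)F(z(t))$.

Thus (2) describes the whole reward curve of the stochastic algorithm.

### 4.2 The Bottleneck Determines the Learning Time

**Definition 4.1 (Bottleneck).** For $S\subseteq[n]$ and $a\in[n]$, let
$$\Phi(S)=\mathbb E_{w\sim\mu}\sum_{l:\,w_l\notin S}\ \prod_{l'\ne l:\,w_{l'}\notin S}\frac{\varepsilon_{w_{l'}}}{K},\qquad\Phi_a=\min_{S\not\ni a}\Phi(S).$$
Empty products equal one.

Suppose the skills in $S$ have been learned. Then $\Phi(S)$ is the expected number of steps outside $S$ for which the model handles the entire rest of the problem without guessing a state.

Call skill $a$ *$\delta$-mastered* if $\alpha_a\ge1-\delta$ and $P_{a,x}(R_{a,x}y,y)\ge1-\delta$ for all $x,y$. Call it *$\delta$-unlearned* if $\alpha_a\le1/K+\delta$ and $P_{a,x}(R_{a,x}y,y)\le1/d+\delta$ for all unknown operations and all $y$. Define
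$$H=12L^2\Lambda,\qquad A=\max\{d^3M,2K^2\},\qquad C_-=\frac{\delta}{24nH},\qquad C_+=\frac{8nKA}{\delta}.$$

**Theorem 4.2 (Learning times).** Suppose Assumptions 3.1–3.3 hold. Let $T\ge1$ and $0<\delta\le1/(2L)$, and run (1) as in Theorem 4.1 with accuracy $\delta/2$. With probability at least $1-\delta$, the following hold for all $a$ and all $k\le T/\eta$.

- (a) **Plateau.** If $k\eta\le C_-/\Phi_a$, then skill $a$ is $\delta$-unlearned.
- (b) **Mastery.** If $k\eta>C_+/\Phi_a$, then skill $a$ is $\delta$-mastered.
- (c) **Reward.** For $\gamma\in(0,1]$, let $\Phi^\gamma=\min\{\Phi(S):\mu(w\not\subseteq S)\ge\gamma\}$. If $k\eta>C_+/\Phi^\gamma$, then $J(\Theta^{(k)})\ge1-\gamma-2L\delta$.

In particular, $\mathrm{poly}(1/\Phi_a,1/\delta)$ rollouts suffice to master skill $a$.

The constants depend polynomially on the horizon. Mastery also transfers to unseen templates: on any word of $\ell$ mastered skills, the entire trace is correct with probability at least $1-2\ell\delta$.

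### 4.3 The Role of the Assumptions

Consider the following natural-gradient update, whose sampler is similar to that of Agarwal et al. (2021). A trace consists of at most $2L$ decisions. Choose an index uniformly from $[2L]$. Suppose that this decision exists and uses a trainable softmax with $D$ outputs. Replace its outcome by a uniform $v\in[D]$, finish the rollout, and add $2\eta LD\,r\,(\mathbf e_v-\mathbf 1/D)$ to the logits of that softmax. Otherwise make no update.

**Theorem 4.3 (Every state space).** For this update, Theorems 4.1 and 4.2 hold without Assumption 3.3. Equation (2) becomes $\dot\theta_i=c_iF_i(z)$, and the mean update direction takes the place of $\nabla J$.

Anchoring cannot simply be dropped.

**Proposition 4.1 (Lock-in of incorrect traces).** For all large $n$, there is an instance with $d=2$, $K=M=1$, $L<n$ and $\min_a\Phi_a\ge n^{-2}$ that has the following properties. Gradient flow from $0$ masters all skills in polynomial time. From a certain initialization of norm $O(e^{-\sqrt n})$, two skills instead have accuracy at most $1/4$ at all times $t\ge29\sqrt n$.

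In this example, the second skill learns to undo the errors of the first. Convergence of the population flow from a symmetric initialization can therefore be misleading.

## 5 Optimality of the Implicit Curriculum

### 5.1 A Lower Bound for Each Mixture

A statistical query (SQ) learner adaptively submits functions $\psi(\text{problem},\text{answer})\in[0,1]$. It receives their expectations up to an adversarial error $\tau$. If it makes $N$ queries, its *cost* is $\mathcal C=N/\tau^2$.

The expectation of a bounded function of a problem, its rollouts and their rewards is such a query. The model therefore covers bounded-precision population versions of policy-gradient methods with any architecture. It also covers supervised training on final answers, and the approximate-gradient algorithm of Theorem 4.1.

The hard instances are group compositions with unknown operand names. Identify $[d]$ with any group $\mathcal G$ of order $d$. Let $\mathcal X=[m]\times\mathcal G$, where $m\ge128Ln^2H^2$ and each $\varepsilon_am$ is an integer. Draw independent uniform $\sigma_{a,v}\in\mathcal G$, and set
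$$R_{a,(v,g)}\,y=g\,\sigma_{a,v}\,y.\tag{3}$$
The operations with $v\le\varepsilon_am$ are known. These skills are balanced. Let $\Phi^\circ(S)$ denote $\Phi(S)$ computed with $K=1$.

**Theorem 5.1 (SQ lower bound).** Suppose Assumption 3.2 holds, and fix $S\subseteq[n]$. Give the learner $\mu$, $\mathcal G$, the slots, the known operations and all skills in $S$. For every SQ learner of cost $\mathcal C$, there is a valid oracle for which the following hold on average over (3).

- (a) For each unknown operation of a skill $a\notin S$ and each state $y$, the learner predicts $R_{a,x}y$ with probability at most $1/d+\mathcal C\,\Phi^\circ(S)^2$.
- (b) Its expected reward is at most $1-\frac12\mu(w\not\subseteq S)+2\Phi^\circ(S)+\mathcal C\,\Phi^\circ(S)^2$.

**Corollary 5.1 (Polynomial optimality).** Suppose Assumptions 3.2 and 3.3 hold. Suppose also that $K=1$, or that $K\varepsilon_b^{\nu}\le1$ for all skills $b$ and a constant $\nu>0$. Assume that some SQ learner of cost $\mathcal C$ predicts an unknown transition of skill $a$ in (3) with probability at least $1/d+\gamma$.

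Then REINFORCE $\delta$-masters $a$ with probability at least $1-\delta$ from $\mathrm{poly}(\mathcal C,1/\gamma,1/\delta)$ rollouts on the same mixture. It does so for every choice of permutations satisfying Assumption 3.1. For $K>1$, the degree of the polynomial depends on $\nu$.

### 5.2 Consequences for the Difficulty Spectrum

Assumptions 3.1 and 3.3 remain in force for the upper bounds below.

**Corollary 5.2 (Gap law).** Let $n=L$ and $\varepsilon_a=\varepsilon\in(0,1)$. Let $\mu$ be uniform on the templates $(1,2,\dots,L_j)$, $1\le j\le s$, where $0=L_0<L_1<\dots<L_s=L$. Put $\Delta=\max_j(L_j-L_{j-1})$.

- (a) REINFORCE masters all skills from $\mathrm{poly}((K/\varepsilon)^\Delta,1/\delta)$ rollouts.
- (b) On (3), beating chance by $\gamma$ on skill $L$ requires SQ cost at least $\gamma\,\varepsilon^{-2(\Delta-1)}/L^4$. This holds even if the learner chooses the training length $L_j$ for each query.

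For fixed $\varepsilon$ and $K$, and $d,M$ polynomial in $L$, polynomial-cost learning is thus possible exactly when $\Delta=O(\log L)$. A geometric ladder has $\Delta=\Omega(L)$.

**Corollary 5.3 (Shared skills and learning from scratch).**

- (a) Let $n=1$, and let $\mu_\ell$ be the probability of length $\ell$. Then $\Phi_1=\sum_\ell\ell\mu_\ell(\varepsilon_1/K)^{\ell-1}$. If $\mu_1\ge1/\Lambda$, then $\mathrm{poly}(1/\delta)$ rollouts suffice, even for $\varepsilon_1=0$ and whatever the other lengths are.
- (b) Suppose the support of $\mu$ is closed under nonempty prefixes, and each template in it has mass at least $1/\Lambda$. Then $\mathrm{poly}(1/\delta)$ rollouts suffice to master every skill that occurs, even if all $\varepsilon_a=0$.

## 6 Proof Overview

**Reduction.** At a symmetric parameter, each table is a mixture of the correct permutation and a uniform guess. Permutations preserve uniformity, so the reward reduces to $F$ and the gradient flow reduces to (2) (Appendix A). Each unit absorbs only a polynomial amount of gradient signal before it is mastered. While $S$ is the mastered set, the other units receive a total signal of at least $\Phi(S)/(2K)$. This gives the upper bound on learning times for the flow (Appendix B).

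**Key technical challenge.** A single update destroys the symmetry. The reward then depends on how errors at different steps cancel. Grönwall's inequality allows these deviations to grow exponentially with $T$. Even a constant-factor loss per plateau would be exponential in $n$.

**Bounding deviations by a time shift.** We first show that the derivatives $F_{ij}$ bound the second derivative of the reward in every direction of probability space. Next, differentiation along (2) gives
$$\frac{d}{dt}F_i=\sum_jF_{ij}k_jF_j,\qquad\text{where }\dot z_j=k_jF_j.$$
The accumulated gradient errors satisfy the corresponding inequality, up to two extra terms. The vector $(F_i)$ describes a shift of the trajectory in time, and its entries never exceed $L$. We use a slowly growing multiple of it as an upper barrier.

Anchoring controls the first extra term. The second comes from the relative probabilities of wrong tokens and costs a factor $(1+LT)^{4nL/d^2}$ (Appendix C). A martingale bound completes the proof (Appendix D).

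**Lower bound.** A problem that uses a random unknown operation exactly once has a uniform answer. A second-moment calculation then bounds the information in a query by an increment of the same polynomial $F$ (Appendix E).

## 7 Conclusions

For compositions of permutations, one cut quantity determines both when outcome-only RL learns a skill and how hard that skill is for SQ learners. The relevant measure of difficulty is how much unfamiliar computation a problem contains, given what has already been learned.

**Limitations and future directions.** The training time is sharp up to fixed polynomial factors, but the exponent in our rollout bound is not optimized. The lower bound does not cover algorithms that exploit individual examples algebraically.

The policy has separate parameters for each operation, is given the alignment of steps, and starts unbiased on unknown operations. It differs from the transformer of Huang et al. (2026), and our theorems do not imply theirs. Shared representations, confidently wrong base models and non-invertible operations remain open.

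# Appendix: Complete Proofs

## A Preliminaries

### A.1 One Softmax

Consider a symmetric softmax with $D\ge2$ outputs and probability vector $P$. We drop the unit index. Its Jacobian is $\mathsf S=\mathrm{diag}(P)-PP^\top$. Decompose $\mathbb R^D$ orthogonally into $\mathrm{span}(\mathbf 1)$, the line $V_\parallel=\mathrm{span}(\mathbf e-\mathbf 1/D)$, and the space $V_\perp$ of zero-sum vectors that vanish at the correct output.

**Lemma A.1.** We have $h=p(1-u)$, $du/d\theta=h$ and $dh/d\theta=(1-2p)h$. On the three subspaces, $\mathsf S$ has eigenvalues $0,h,q$. The Hessian $\nabla^2p$ of the correct probability has eigenvalues $0,(1-2p)h,-pq$. If $\theta\ge0$, then $q\le h\le1$ and
$$q/D\le h^2+(2h/D^2)\,\mathbf 1\{u>1/2\}.\tag{4}$$

*Proof.* The scalar identities follow from $Dq=1-u$ and differentiation. We have $\mathbf e-P=(1-u)(\mathbf e-\mathbf 1/D)$ and
$$\nabla p=\mathsf S\mathbf e=p(\mathbf e-P),\qquad\nabla^2p=p\big[(\mathbf e-P)(\mathbf e-P)^\top-\mathsf S\big].$$
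Also $\mathsf Sv=qv$ on $V_\perp$, and $p\|\mathbf e-P\|^2=h(1-p)$. These facts give the eigenvalues.

Let $\theta\ge0$. Then $Dp\ge1$, so $q\le h\le1$. If $u\le1/2$, then $Dh^2/q=(Dp)^2(1-u)\ge(1+u)^2(1-u)\ge1$. If $u>1/2$, then $q/D=h/(pD^2)\le2h/D^2$. ∎

### A.2 Gradient Computations

Write $\mathsf J$ for the reward as a function of the probabilities, and put $\lambda=1-1/d$.

**Lemma A.2.** Let $\ell=|w|$, $R_l=R_{w_l,x_l}$ and $P_l=P_{w_l,x_l}$. For every policy,
$$\mathsf J=\frac1d+\lambda\,\mathbb E\left[\prod_{l\le\ell}\alpha_{w_l}\cdot\frac{\mathrm{tr}\big(R_1^\top\cdots R_\ell^\top\,(P_\ell\Pi)\cdots(P_1\Pi)\big)}{d-1}\right].\tag{5}$$

*Proof.* Given $w$, the chosen slots are independent of the operands. Suppose some slot is wrong. The policy then never reads the relevant operand of that step. By balance, averaging over this operand makes the true answer uniform, so the success probability is $1/d$.

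If all slots are correct, the success probability is $\mathrm{tr}(R^\top P)/d$, where $R=R_\ell\cdots R_1$ and $P=P_\ell\cdots P_1$. Insert $I=U+\Pi$. We have $\mathrm{tr}(R^\top PU)=1$. Since $UP_l=U$, we also have $\Pi P_l\Pi=P_l\Pi$, and hence $P\Pi=(P_\ell\Pi)\cdots(P_1\Pi)$. ∎

A *tangent direction* $X$ assigns a zero-sum vector to each trainable softmax. Its components are vectors $X_a\in\mathbb R^K$ and matrices $X_{a,x}$, the latter being zero for known operations. Define
$$\xi_{\mathrm{att}(a)}(X)=|X_a(j_a^\star)|,\qquad\xi_{\mathrm{tab}(a)}(X)=\frac{\mathbb E_x\|X_{a,x}\|_F}{\sqrt{d-1}}.$$
Let $G$ be the gradient of $\mathsf J$ within the space of tangent directions. On each softmax, $\nabla J=\mathsf SG$.

**Lemma A.3.** At a symmetric parameter, $J=1/d+\lambda F(z)$. On each softmax of unit $i$, we have $G=c_iF_i(z)(\mathbf e-\mathbf 1/D_i)$. If all $\theta_i\ge0$, then for all tangent directions $X,Y$,
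$$|\mathrm D^2\mathsf J[X,Y]|\le\lambda\sum_{i,j}F_{ij}(z)\,\xi_i(X)\,\xi_j(Y).\tag{6}$$

*Proof.* We have $P_{a,x}\Pi=m_xR_{a,x}\Pi$, where $m_x=1$ for known operations and $m_x=u_{\mathrm{tab}(a)}$ otherwise. Thus $\mathbb E_xm_x=z_{\mathrm{tab}(a)}$. Operands at different steps are independent, and permutation matrices commute with $\Pi$. This gives the value of $J$.

Differentiating an attention factor in (5) gives the claimed gradient directly. Differentiating a table factor leaves the trace
$$\mathrm{tr}(R_{a,x}^\top X_{a,x}\Pi)=\sum_yX_{a,x}(R_{a,x}y,y).$$
Its total coefficient is $\lambda F_i/(M(d-1))=c_iF_i$.

The second derivative is a sum over ordered pairs of distinct factors. Bound each trace by the Frobenius norms of two matrices and the operator norms of the rest. If two table factors are differentiated, use those two matrices. If one is, use it and $\Pi$, whose Frobenius norm is $\sqrt{d-1}$. If none is, evaluate the trace as above. Each undifferentiated table factor has operator norm $m_x$. Averaging over the independent operands gives (6). ∎

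By Lemmas A.1 and A.3, the curve (2) solves $\dot\Theta=\nabla J(\Theta)$. Along it, every $z_i$ is nondecreasing, $0\le F_i\le L$, and
$$\dot u_i=c_ih_i^2F_i\le F_i,\qquad\frac d{dt}\frac{u_i}{1-u_i}=c_ip_i^2F_i\ge\frac{F_i}A.\tag{7}$$
Consequently, for each active unit and each $\kappa\in(0,1)$,
$$\int_{\{t:\,u_i(t)<\kappa\}}F_i\,dt\le\frac{A\kappa}{1-\kappa}.\tag{8}$$

### A.3 Consequences of Anchoring

Let $\mathcal B=\prod_i[z_i^0,\,1+1/(2L)]$.

**Lemma A.4.** Under Assumption 3.2, the following hold.

- (a) On $\mathcal B$, we have $F_{ij}\le H(F_i+F_j)$ for all $i,j$.
- (b) Let $O$ be a set of units. Suppose $z,z+v\in\mathcal B$, where $v$ is supported on $O$ and $0\le v_i\le1/(4nH)$. Then $\sum_{i\in O}F_i(z+v)\le3\sum_{i\in O}F_i(z)$.

*Proof.* Order the factors of each monomial by step, with attention before table. Write $F_{ij}=N_{ij}+N_{ji}$. Here $N_{ij}$ collects the terms obtained by deleting an occurrence of $z_i$ and a later occurrence of $z_j$.

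If $z_i^0\ge1/\Lambda$, restoring the earlier factor shows that $N_{ij}\le2L\Lambda F_j$.

Otherwise $i=\mathrm{tab}(a)$ for a skill satisfying condition (ii). Group the templates by the prefix $w'a$ that ends at the first use of $a$. Let $Z_{w'}$ be the product of the factors before the first occurrence of $z_i$. Each template contributes at most $2L^2$ terms. Each term is at most $3Z_{w'}$, because $(1+1/(2L))^{2L}\le3$. Therefore
$$N_{ij}\le6L^2\Lambda\sum_{w'}\mu(w'a)Z_{w'}\le6L^2\Lambda F_i.$$
The last step holds because $\mu(w'a)Z_{w'}$ is the contribution of the template $w'a$ to $F_i$. Applying the same bounds to $N_{ji}$ proves (a).

For (b), let $f(s)=\sum_{i\in O}F_i(z+sv)$. Part (a) and $|O|\le2n$ give $f'\le f$. Hence $f(1)\le3f(0)$. ∎

## B Learning Times of the Flow

Fix $\delta\le1/(2L)$. Call an active unit *unfinished* if $u_i<1-\delta/2$. Let $S_t$ be the set of skills with no unfinished unit at time $t$. These sets increase with $t$.

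**Lemma B.1.** We have $\int_0^\infty\Phi(S_t)\,dt\le C_+$. This does not require Assumption 3.2.

*Proof.* Consider a step $l$ of a template with $w_l\notin S_t$. Select its table unit if that unit is unfinished, and its attention unit otherwise. The other factor of this step is at least $1/K$ in the first case and at least $1-\delta/2$ in the second.

Each other step $l'$ contributes at least $(1-\delta/2)^2$ if $w_{l'}\in S_t$, and at least $\varepsilon_{w_{l'}}/K$ otherwise. Since $(1-\delta/2)^{2L}\ge1/2$,
$$\sum_{i\text{ unfinished}}F_i\ge\frac{\Phi(S_t)}{2K}.$$
By (8), the time integral of the left side is at most $2n\cdot2A/\delta$. ∎

**Lemma B.2.** If $t\,\Phi(S)\le C_-$, then $u_i(t)\le\delta/2$ for every active unit of a skill outside $S$.

*Proof.* Let $O$ contain the units of the skills outside $S$. Let $z^S$ equal $z^0$ on $O$ and $1$ elsewhere. By the definition of $\Phi$, we have $\sum_{i\in O}F_i(z^S)\le2\Phi(S)$.

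Suppose that $u_i\le1/(4nH)$ for all active $i\in O$. The $F_i$ are nondecreasing in each coordinate, so Lemma A.4(b) gives $\sum_{i\in O}F_i(z)\le6\Phi(S)$. By (7), as long as this condition holds,
$$u_i(t)\le6t\,\Phi(S)\le\frac{\delta}{4nH}.$$
By continuity, the condition cannot fail before the stated time. ∎

## C Polynomial Sensitivity

**Lemma C.1.** Under Assumptions 3.1–3.3, every solution of $\dot E=\nabla^2J(\Theta(t))E$ satisfies
$$\|E(t)\|\le\mathrm{poly}(T)\,\|E(t_0)\|\qquad\text{for }0\le t_0\le t\le T.$$

*Proof.* Let $X=\mathsf SE$ be the induced change in probabilities, and let $G'$ be the derivative of $G$ in direction $X$. Put
$$\xi_i=\xi_i(X),\qquad\gamma_i=\sum_jF_{ij}\xi_j,\qquad\Gamma_i(t)=\int_{t_0}^t\gamma_i,\qquad\xi_0=\max\{d,K\}\,\|E(t_0)\|.$$

**Step 1: the change in the gradient.** Apply (6) with $Y$ supported on one unknown operation of a table unit $i$. This gives
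$$\|G'_{a,x}\|_F\le\frac{\lambda\gamma_i}{M\sqrt{d-1}}=c_i\sqrt{d-1}\,\gamma_i.\tag{9}$$
By (5), $\mathsf J$ depends on the attention of skill $a$ only through $\alpha_a$. Hence, for an attention unit $i$,
$$G'_a=\chi\,(\mathbf e-\mathbf 1/K)\quad\text{with }|\chi|\le c_i\gamma_i.\tag{10}$$

**Step 2: the response of a softmax.** The identity $\mathsf S(\mathbf e-\mathbf 1/D)=\nabla p$ holds at all logits. By Lemma A.3, the linearized equation on a softmax of unit $i$ is therefore
$$\dot E=\mathsf SG'+c_iF_i\,\nabla^2p\,E.$$
The component along $\mathbf 1$ is constant. By Lemma A.1 and (2), the other components satisfy
$$\dot E_\parallel=h_iG'_\parallel+(\dot h_i/h_i)E_\parallel,\qquad\dot E_\perp=q_iG'_\perp-c_iF_ip_iq_iE_\perp.$$
Solving these equations gives
$$\begin{aligned}E_\parallel(t)&=\frac{h_i(t)}{h_i(t_0)}E_\parallel(t_0)+h_i(t)\int_{t_0}^tG'_\parallel(s)\,ds,\\E_\perp(t)&=\varrho(t,t_0)E_\perp(t_0)+\int_{t_0}^t\varrho(t,s)\,q_i(s)\,G'_\perp(s)\,ds,\end{aligned}\tag{11}$$
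where $0<\varrho\le1$. We have $q_i(s)\le1/D_i$. We also have $h_i(t)/h_i(t_0)\le D_i$, because $h=p(1-u)$ and $u$ is nondecreasing.

Now $X=h_iE_\parallel+q_iE_\perp$. The kernel that maps $G'(s)$ to $X(t)$ thus has norm at most $\max\{h_i(t)^2,q_i(t)/D_i\}$. Only the first entry matters for an attention unit, or for a table unit when $d=2$. Define
$$k_i=(1-z_i^0)c_ih_i^2,\qquad k_i'=\frac{2c_ih_i}{d^2}\,\mathbf 1\{u_i>1/2\}.$$
Set $k_i'=0$ for attention units and when $d=2$, and set $k_i=k_i'=0$ for inactive units. Equations (4), (9) and (10) give $\xi_i\le\xi_0+(k_i+k_i')\Gamma_i$. Therefore
$$\dot\Gamma_i\le\sum_jF_{ij}\big(\xi_0+(k_j+k_j')\Gamma_j\big),\qquad\Gamma_i(t_0)=0.\tag{12}$$
Note that $k_j+k_j'\le2$.

**Step 3: three estimates.** Since $\dot z_j=k_jF_j$,
$$\sum_jF_{ij}k_jF_j=\frac d{dt}F_i.\tag{13}$$

Let $\vartheta$ be the sum of $\theta_j$ over the active table units if $d>2$, and let $\vartheta=0$ if $d=2$. If $k_j'\ne0$, then $z_j>1/2$, so $k_j'F_j\le4z_j\dot\vartheta/d^2$. The polynomial $F_i$ has nonnegative coefficients and degree at most $L$ in the table variables. Hence
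$$\sum_jF_{ij}k_j'F_j\le\frac{4L}{d^2}\,\dot\vartheta\,F_i.\tag{14}$$

Put $\kappa=1/(12nHA)$ and $C_1=2L/\kappa+2nH$. Use $\sum_jz_jF_{ij}\le2LF_i$ for the units with $z_j\ge\kappa$, and Lemma A.4(a) for the others. This gives
$$\sum_jF_{ij}\le C_1F_i+H\sum_{j:\,z_j<\kappa}F_j.\tag{15}$$

**Step 4: the barrier.** Define $\phi$ and $\omega$ by $\phi(t_0)=\omega(t_0)=0$ and
$$\dot\phi=3\xi_0C_1+\frac{4L}{d^2}\dot\vartheta\,\phi,\qquad\dot\omega=3\xi_0H\sum_{j:\,z_j<\kappa}F_j.$$
A unit with $z_j<\kappa$ is active and has $u_j<\kappa$. By (8),
$$\omega\le3\xi_0H\cdot2n\cdot2A\kappa=\xi_0.$$
Let $\bar\Gamma_i=\phi F_i+\omega$. By (13)–(15),
$$\sum_jF_{ij}\big(\xi_0+(k_j+k_j')\bar\Gamma_j\big)\le3\xi_0\sum_jF_{ij}+\phi\,\frac{dF_i}{dt}+\frac{4L}{d^2}\dot\vartheta\,\phi F_i\le\frac{d\bar\Gamma_i}{dt}.$$
Subtract this inequality from (12). The coefficients $F_{ij}(k_j+k_j')$ are bounded and nonnegative. Grönwall's inequality for $\max_i(\Gamma_i-\bar\Gamma_i)_+$, which starts at zero, gives
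$$\Gamma_i\le\bar\Gamma_i\le L\phi+\xi_0.$$

**Step 5: the size of the barrier.** For a table unit, $\frac d{dt}e^{\theta_j}=p_j^2F_j/M\le L$. Thus $\vartheta\le n\log(1+LT)$. By Assumption 3.3,
$$\phi(t)\le3\xi_0C_1T\,e^{4L\vartheta(T)/d^2}\le3\xi_0C_1T(1+LT)^4.$$
Finally, (9) and (10) imply $\|G'\|\le\sum_i\gamma_i$. By (11),
$$\|E(t)\|\le\xi_0+\sum_i\Gamma_i(t)\le\xi_0+2n(L\phi(t)+\xi_0).\qquad∎$$

## D The Stochastic Algorithm

We use the following inequality (Pinelis, 1994, Theorem 3.5). If $Y_1,\dots,Y_k$ are martingale differences in a Euclidean space with $\|Y_j\|\le b$, then
$$\mathbb P\Big(\Big\|\sum_jY_j\Big\|\ge\rho\Big)\le2e^{-\rho^2/(2kb^2)}.$$

**Lemma D.1.** Let $\beta,B,T\ge1$ and $\delta\in(0,1)$. Suppose a vector field $f$ and its first two derivatives are bounded by $\beta$. Let $\dot\Theta=f(\Theta)$, and suppose the propagator $\Psi(t,s)$ of its linearization has norm at most $B$ for $0\le s\le t\le T$. Put
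$$\rho=\frac{\delta}{9B\beta T},\qquad\eta_0=\frac{\delta\rho^4}{16T^3B^4\beta^4}.$$
Let $\Theta^{(k+1)}=\Theta^{(k)}+\eta(f(\Theta^{(k)})+\zeta_k+\zeta_k')$, where the $\zeta_k$ are martingale differences bounded by $\beta$. Suppose $\eta$, $\|\zeta_k'\|$ and $\|\Theta^{(0)}-\Theta(0)\|$ are at most $\eta_0$. Then, with probability at least $1-\delta$, we have $\|\Theta^{(k)}-\Theta(k\eta)\|\le\delta$ for all $k\le T/\eta$.

*Proof.* Put $E_k=\Theta^{(k)}-\Theta(k\eta)$. One Euler step differs from the flow by at most $\eta^2\beta^2/2$. Also,
$$\|\Psi((k+1)\eta,k\eta)-I-\eta\,\mathrm Df(\Theta(k\eta))\|\le\tfrac32\eta^2\beta^2.$$
By Taylor's theorem,
$$E_{k+1}=\Psi((k+1)\eta,k\eta)E_k+\eta\zeta_k+\eta b_k,$$
where $\|b_k\|\le\beta\|E_k\|^2+3\beta^2\eta_0$ whenever $\|E_k\|\le1$. Hence
$$E_k=\Psi(k\eta,0)E_0+\eta\sum_{j<k}\Psi(k\eta,(j+1)\eta)(\zeta_j+b_j).$$

The matrices $\Psi$ are deterministic. Apply Pinelis's inequality for each $k$ and take a union bound. The contribution of the $\zeta_j$ is at most $\rho$ for all $k\le T/\eta$, except with probability
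$$\frac{2T}\eta\exp\Big(-\frac{\rho^2}{2\eta TB^2\beta^2}\Big)\le\frac{16\eta T^3B^4\beta^4}{\rho^4}\le\delta.$$
Here we used $e^{-y}\le2/y^2$. Outside this event, induction on $k$ gives
$$\|E_k\|\le B\eta_0+\rho+BT(9\beta\rho^2+3\beta^2\eta_0)\le3\rho\le\delta.\qquad∎$$

**Proof of Theorem 4.1.** The probability of a trace is a product of at most $2L$ softmax probabilities and of factors independent of $\Theta$. The first three derivatives of a log-softmax are bounded by absolute constants. Hence the first three derivatives of $J$ are $O(L^3)$. The estimator in (1) is unbiased and has norm at most $3L$. Apply Lemma D.1 to $f=\nabla J$, with $B$ from Lemma C.1. The reward formula is in Lemma A.3. ∎

**Proof of Theorem 4.2.** Each softmax probability is 1-Lipschitz in its logits. By Theorem 4.1, all probabilities are therefore within $\delta/2$ of those of the flow.

Part (a) follows from Lemma B.2, applied to a set that attains $\Phi_a$.

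If $a\notin S_t$, then $\Phi(S_s)\ge\Phi_a$ for all $s\le t$. Lemma B.1 gives $t\Phi_a\le C_+$, which proves (b).

In the same way, $\mu(w\not\subseteq S_t)\ge\gamma$ implies $t\Phi^\gamma\le C_+$. A template of mastered skills is solved with probability at least $1-2L\delta$, which proves (c). For the rollout bound, take $T=2C_+/\Phi_a$ and $\eta=\eta_0$. ∎

**Proof of Theorem 4.3.** Differentiate the probability of each trace with respect to one decision probability, and sum over the decisions. This shows that the mean update direction is $G$. The estimator is bounded by $2L\max\{d,K\}$. The first two derivatives of its mean are polynomially bounded, as in the proof of Theorem 4.1.

By Lemma A.3, the flow $\dot\Theta=G$ is symmetric, with $\dot\theta_i=c_iF_i$ and $\dot u_i=c_ih_iF_i$. Both inequalities in (7) remain true, so (8) and Appendix B apply.

The linearization is $\dot E=G'$, and $\|\mathsf S\|=h_i$. Thus (12) and (13) hold with $k_i=(1-z_i^0)c_ih_i$ and $k_i'=0$. The rest of the proof of Lemma C.1 applies with $\vartheta=0$ and does not use Assumption 3.3. Lemma D.1 completes the proof. ∎

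## E The Lower Bound and Its Consequences

**Proof of Theorem 5.1.** Call $(a,v)$ *hidden* if $a\notin S$ and $v>\varepsilon_am$. Condition on all other $\sigma_{a,v}$. A step *uses* $(a,v)$ if its skill is $a$ and its relevant operand has first coordinate $v$.

Define a null distribution as follows. A problem receives its true answer if it uses no hidden pair, and a uniform answer otherwise. This distribution does not depend on the hidden values.

*One query.* Fix $\psi$. For a problem $Z$ that uses a hidden pair, let
$$f(Z)=\psi(Z,\text{answer of }Z)-\frac1d\sum_y\psi(Z,y).$$
Put $f(Z)=0$ for other problems, and let $\Delta_w=\mathbb E[f(Z)\mid w]$. The true and null expectations of $\psi$ differ by $\mathbb E_w\Delta_w$.

For independent problems $Z,Z'$ with template $w$,
$$\mathbb E_\sigma\Delta_w^2=\mathbb E_{Z,Z'}\mathbb E_\sigma[f(Z)f(Z')].$$
Suppose a hidden pair is used exactly once in $Z$ and $Z'$ together. Averaging over its value makes one answer uniform and leaves the other fixed, so the inner expectation is zero. In all cases it is at most one.

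Let $I=\{l:w_l\notin S\}$. Fix the nonempty sets $I_1,I_2\subseteq I$ of steps that use hidden pairs in $Z$ and $Z'$. Put $j=|I_1|+|I_2|$. If no pair is used exactly once, then at least $j/2$ of these steps repeat the index $v$ of an earlier one. Each repetition has conditional probability at most $2L/m$. This event therefore has probability at most
$$2^j(2L/m)^{j/2}=\rho^j,\qquad\text{where }\rho=\sqrt{8L/m}\le\frac1{4nH}.$$
Independently, each remaining step $l\in I$ of either problem uses a known operation with probability $\varepsilon_{w_l}$. Summing over $I_1$ and $I_2$ gives
$$\big(\mathbb E_\sigma\Delta_w^2\big)^{1/2}\le\prod_{l\in I}(\varepsilon_{w_l}+\rho)-\prod_{l\in I}\varepsilon_{w_l}.$$

Let $O$ contain the table units of the skills outside $S$. Let $z$ equal $z^0$ on $O$ and $1$ elsewhere, so that $\sum_{i\in O}F_i(z)=\Phi^\circ(S)$. Minkowski's inequality and Lemma A.4(b) give
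$$\big\|\mathbb E_w\Delta_w\big\|_{L^2(\sigma)}\le F(z+\rho\mathbf 1_O)-F(z)\le3\rho\,\Phi^\circ(S)\le\Phi^\circ(S).\tag{16}$$

*Adaptive queries.* The oracle returns the null expectation whenever that answer is valid, and the true expectation otherwise. Fix the learner's randomness, and consider the run in which all answers are null. Its queries and its output do not depend on the hidden values. By (16), Chebyshev's inequality and a union bound, the real run differs from it with probability at most $N\Phi^\circ(S)^2/\tau^2$.

The null run predicts a hidden transition with probability $1/d$. This proves (a).

A problem uses a hidden pair with probability at least $\mu(w\not\subseteq S)-\Phi^\circ(S)$. Under the null distribution, every predictor fails on at least half of this mass. The success probability of the null run's predictor is itself a query. By (16), its expected true reward exceeds its null reward by at most $\Phi^\circ(S)$. This proves (b). ∎

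**Proof of Corollary 5.1.** Let $S$ attain $\Phi_a$. Theorem 5.1 gives $\Phi^\circ(S)\ge\sqrt{\gamma/\mathcal C}$. If $K=1$, then $\Phi_a=\Phi^\circ(S)$. Otherwise $\varepsilon_b/K\ge\varepsilon_b^{1+\nu}$ for every $b$. Jensen's inequality over $w\sim\mu$ and a uniform $l\in[L]$ then gives $\Phi(S)/L\ge(\Phi^\circ(S)/L)^{1+\nu}$. Apply Theorem 4.2. ∎

**Proof of Corollary 5.2.** Anchoring holds with $\Lambda=\max\{K,1/\varepsilon\}$. For $S\ne[n]$, the shortest template not contained in $S$ has between $1$ and $\Delta$ steps outside $S$. Its mass is at least $1/L$. Hence $\Phi(S)\ge(\varepsilon/K)^{\Delta-1}/L$, and Theorem 4.2 gives (a).

For (b), let $L_j-L_{j-1}=\Delta$ and $S=\{1,\dots,L_{j-1}\}$. Then $\Phi^\circ(S)\le L\varepsilon^{\Delta-1}$. A query of tolerance $\tau$ on one chosen length can be simulated by a query of tolerance $\tau/L$ on the mixture. Apply Theorem 5.1. ∎

**Proof of Corollary 5.3.** In both parts, the hypothesis implies condition (ii) of Assumption 3.2. In (a), the formula is Definition 4.1 with $S=\emptyset$, and it gives $\Phi_1\ge\mu_1$.

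In (b), let $a\notin S$, and take a template in the support that contains $a$. Its shortest prefix not contained in $S$ has exactly one step outside $S$. Hence $\Phi(S)\ge1/\Lambda$. Apply Theorem 4.2 in both cases. ∎

## F Proof of Proposition 4.1

Take $\varepsilon_a=0$ for all $a$. Give mass $1-1/n$ to the template $(n-1,n)$. Divide the remaining mass equally among the templates $(1,\dots,j)$ with $1\le j\le n-1$.

For $S\ne[n]$, the smallest skill outside $S$ is the only step outside $S$ in one of these templates. Hence $\Phi(S)\ge n^{-2}$. Lemma B.1 proves the first claim.

Only table units are active, so we index them by skills. The gradient formula of Lemma A.3 also holds for negative $\theta_i$. The flow from any symmetric parameter is therefore
$$\dot u_i=\tfrac18(1-u_i^2)^2F_i(u).$$
Start at $u_{n-1}=u_n=-e^{-\sqrt n}$, with all other coordinates zero. This parameter has norm $O(e^{-\sqrt n})$. For $i\le n-2$, we have $|F_i|\le1/n$, so $|u_i(t)|\le t/n$. It follows that
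$$F_n=(1-1/n)u_{n-1},\qquad F_{n-1}=(1-1/n)u_n+b(t),\qquad|b(t)|\le\min\{1/n,(t/n)^{n-2}\}.$$

Let $v=\min\{-u_{n-1},-u_n\}$. While $|b|\le v/4$, both $F_{n-1}$ and $F_n$ are at most $-v/2$. Then $v$ increases, and $\dot v\ge v/29$ almost everywhere as long as $v\le1/2$.

For large $n$ and $t\le n/2$, we have $|b(t)|\le2^{2-n}\le v(0)/4$. So $v$ reaches $1/2$ by time $29\sqrt n\le n/2$. From then on, $|b|\le1/n\le v/4$, and $v$ never decreases. The accuracy $(1+u_i)/2$ of each of the last two skills therefore stays at most $1/4$. ∎
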